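\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the maximum principles for insider control of
stochastic Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2010):} 60H20, 60H07, 93E20

\paragraph{Keywords:} Stochastic maximum principle; Volterra equation with
jumps; inside and partial information; adjoint of the It\^o integral.

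\begin{abstract}
We give a short proof of Draouil's sufficient and necessary maximum
principles for insider control of a scalar stochastic Volterra equation
with jumps, under partial information. One ordinary integration by parts
removes the time derivatives from the Hamiltonian. Both principles then
follow without It\^o's formula, without stopping times, and without putting
the state equation in differential form. The integrands of the equations
involved are assumed square integrable. The necessary condition holds for
almost every time. It is proved when the performance functional can be
differentiated under the expectation, as in the original proof, and also
when the coefficients have bounded derivatives in the state and the control.
\end{abstract}

\section{Introduction}

The subject of this paper is the controlled stochastic Volterra integral
equation
\begin{align}\label{state}
X(s)=\xi(s)&+\int_0^s b(s,t,X(t),u(t))\,dt
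 +\int_0^s\sigma(s,t,X(t),u(t))\,dB(t)\nonumber\\
&+\int_0^s\int_{\R}\gamma(s,t,X(t),u(t),\zeta)\,\tilde N(dt,d\zeta),
\qquad 0\le s\le T.
\end{align}
It is driven by a Brownian motion $B$ and an independent compensated Poisson
random measure $\tilde N$ with L\'evy measure $\nu$, relative to a filtration
$\mathbb F=\{\F_t\}$ satisfying the usual conditions. The controller observes
a subfiltration $\mathbb G=\{\G_t\}$. She also knows from the start an
$\F_{T_0}$-measurable random variable $Z$, on which the control and all the
coefficients may depend. She wants to maximize
\[
J(u)=\E\Big[\int_0^T f(t,X(t),u(t))\,dt+g(X(T))\Big].
\]

Draouil \cite{D} reduces this to a family of non-insider problems, one for
each value $z$ of $Z$. Her main results are a sufficient and a necessary
maximum principle for these problems \cite[Theorems 4.1 and 5.1]{D}. The
proofs follow Agram and {\O}ksendal \cite{AO}. The state equation is put in
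differential form, which takes a stochastic Fubini theorem. The processes are
localized, It\^o's product rule is applied, and three memory terms are
rearranged by Fubini's theorem and Malliavin duality. For the necessary
principle the computation is repeated with the linearized equation and the
mixed second derivatives of the coefficients. The later variants in
\cite{AOY,DG} also rest on the differential form and the product rule.

We replace both computations by one integration by parts in the Hamiltonian,
performed for fixed $(t,\omega)$ (Lemma \ref{main}). The two principles are
Theorems \ref{suff} and \ref{nec} below. The only facts about stochastic
integrals that we need are the martingale property and the It\^o isometry.

Three points that are informal in \cite{D} are explicit here. Integrands are
square integrable. The necessary principle requires either differentiation
under the expectation, which is the first step of the proof in \cite{D}, or
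bounded first derivatives. Its conclusion holds for almost every $t$ rather
than every $t$. Section \ref{examples} shows that the statements become false
if any of these points is ignored. We do not assume that the coefficients are
bounded, and we do not discuss the portfolio example of \cite{D}.

The form of the Hamiltonian that we arrive at, and the duality computation
that goes with it, belong to Yong's approach through backward stochastic
Volterra equations \cite{Y,WY}. Hamaguchi \cite{H} has pointed out that this
approach needs no It\^o formula. Those papers treat Brownian noise and a
different adjoint equation. What we add is the observation that the
Hamiltonian of \cite{AO,D} is a Hamiltonian of Yong's form, whose multiplier
is given by the drift and the terminal value of the adjoint process. The
closest precedent known to us is the case of zero drift, computed in
\cite[Section 5.1]{AO} and \cite[Section 6.1]{D} as an application of the
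general theorems. See \cite{BVD} for deterministic integral equations. The
use of concavity in Section \ref{secsuff} goes back to Mangasarian \cite{M}.

\section{The parameterized problem and the adjoint of the integral}

Following \cite{DO,D}, let $\delta_Z$ be the Donsker delta functional of $Z$.
Fix $z\in\R$, replace $Z$ by $z$ in the control and the coefficients, and
drop $z$ from the notation. Put $M(t)=\E[\delta_Z(z)|\F_t]$, the conditional
density of $Z$ at $z$. As in \cite{D} we assume $M(T)\in L^2(P)$. All we use
is that $M$ is a nonnegative square integrable martingale. Define
\begin{equation}\label{j}
j(u)=\E\Big[\int_0^T M(t)f(t,X(t),u(t))\,dt+M(T)g(X(T))\Big].
\end{equation}
The functional $J$ is the integral of $j$ over $z$. The two theorems of
\cite{D} concern the following problem, in which $\mathcal A$ is a given
family of $\mathbb G$-predictable controls with values in an interval or open
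set $\mathbb U\subseteq\R$.

\begin{problem}\label{prob}
Maximize $j(u)$ over $u\in\mathcal A$.
\end{problem}

We treat the three integrals in \eqref{state} together. Let $\mathsf E$ be the
Hilbert space $\R\times\R\times L^2(\nu)$, and write $c=(b,\sigma,\gamma)$.
The $\mathsf E$-valued function $c(s,t,x,v)$, $t\le s$, is $C^1$ in $(s,x,v)$,
and $f(t,x,v)$ is $C^1$ in $(x,v)$. Both are predictable in $(t,\omega)$. The
function $g$ is $C^1$ and $\F_T$-measurable. Integrands are always taken in
their predictable versions.

A \emph{square integrable kernel} is a jointly measurable $\mathsf E$-valued
field $k(s,t)$, $t\le s$, predictable in $(t,\omega)$, such that
\[
\E\int_0^T\Big(|k(T,t)|^2+\int_t^T|k(s,t)|^2ds\Big)dt<\infty .
\]
For $u\in\mathcal A$ it is understood that \eqref{state} has a solution, that
$c(s,t,X(t),u(t))$ is a square integrable kernel, and that \eqref{j} converges
absolutely. The last two conditions are automatic when $c,f,g$ are bounded.

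Let $\mathcal L$ be the Hilbert space of predictable $\mathsf E$-valued
processes in $L^2(dt\otimes P)$. By the It\^o isometry,
\[
I(k)=\int_0^Tk_1(t)\,dt+\int_0^Tk_2(t)\,dB(t)
 +\int_0^T\int_\R k_3(t,\zeta)\,\tilde N(dt,d\zeta)
\]
is a bounded operator from $\mathcal L$ to $L^2(\F_T,P)$.

\begin{definition}
We denote by $\nabla:L^2(\F_T,P)\to\mathcal L$ the adjoint of $I$, so that
\begin{equation}\label{adj}
\E[F\,I(k)]=\E\int_0^T\langle k(t),\nabla_tF\rangle\,dt,
\qquad k\in\mathcal L.
\end{equation}
\end{definition}

Write $\nabla^0$ for the first coordinate of $\nabla$ and $\nabla^1$ for the
other two. The following hold $dt\otimes P$-a.e.:
\begin{enumerate}
\item[(a)] $\nabla^0_tF=\E[F|\F_t]$, by Fubini's theorem;
\item[(b)] $\nabla^1_tF=0$ for $t>s$ if $F$ is $\F_s$-measurable, by the
martingale property;
\item[(c)] $\nabla^1I(0,q,r)=(q,r)$, by the It\^o isometry.
\end{enumerate}
The operator $\nabla^1$ is Di Nunno's non-anticipating derivative, which is
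applied to Volterra control in \cite{DG}. The generalized duality formulas
\cite[Propositions 2.3 and 2.6]{AO} state that, for $F\in L^2(\F_T,P)$ on the
Wiener--Poisson space, \eqref{adj} holds with
\begin{equation}\label{dict}
\nabla^1_tF=\big(\E[D_tF|\F_t],\ \E[D_{t,\cdot}F|\F_t]\big),
\end{equation}
where $D$ is the Hida--Malliavin derivative. We need \eqref{dict} only to
match our notation with that of \cite{D}.

\section{Transforming the Hamiltonian}

Fix $\hat u\in\mathcal A$, with state $\hat X$. For adjoint processes
$\pi=(p,q,r)$, the Hamiltonian is
\begin{equation}\label{H}
H(t,x,v)=M(t)f(t,x,v)+\langle c(t,t,x,v),\pi(t)\rangle
 +\int_t^T\langle\partial_sc(s,t,x,v),\nabla_tp(s)\rangle\,ds .
\end{equation}
The adjoint equation is
\begin{equation}\label{bsde}
\begin{cases}
dp(t)=-h(t)\,dt+q(t)\,dB(t)+\int_\R r(t,\zeta)\,\tilde N(dt,d\zeta),\\[2pt]
h(t)=H_x(t,\hat X(t),\hat u(t)),\qquad p(T)=M(T)g'(\hat X(T)).
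\end{cases}
\end{equation}
As in \cite{D}, an adapted solution is supposed given. We take it to be
square integrable: $p(T)\in L^2(P)$ and $(h,q,r)\in\mathcal L$. This and the
assumptions of Section 2 are in force in Sections 3--5. We abbreviate
$\hat H_v(t)=H_v(t,\hat X(t),\hat u(t))$.

\begin{remark}\rm
The Hamiltonian $H^\circ$ printed in \cite{D} has $p(s)$ in place of
$\nabla^0_tp(s)=\E[p(s)|\F_t]$, so it need not be adapted. Since
$b(s,t,x,v)$ is $\F_t$-measurable, $H=\E[H^\circ|\F_t]$. The same relation
holds for the derivatives in $x$ and $v$, which \cite{D} takes under the
integral sign. Hence $H$ is concave if $H^\circ$ is, and conditional
expectations given $\G_t$ are the same for both. If an adapted triple solves
\eqref{bsde} with $H^\circ_x$ as driver, then that driver is adapted, and so
it equals $H_x$. The theorems below therefore also cover $H^\circ$.
\end{remark}

For a kernel $k$ put
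\[
\ell_t(k)=\langle k(T,t),\nabla_tp(T)\rangle
 +\int_t^T\langle k(s,t),\nabla_th(s)\rangle\,ds .
\]
Here $s\mapsto\nabla h(s)$ lies in $L^2([0,T];\mathcal L)$ because $\nabla$ is
bounded, and we use a jointly measurable version of it.

\begin{lemma}\label{main}
For almost every $(t,\omega)$ and all $(x,v)$,
\begin{equation}\label{reduced}
H(t,x,v)=M(t)f(t,x,v)+\ell_t\big(c(\cdot,\cdot,x,v)\big).
\end{equation}
Moreover, if $k$ is a square integrable kernel and
$Y(s)=I(\mathbf 1_{[0,s]}k(s,\cdot))$, then $\ell_t(k)$ is
$dt\otimes P$-integrable and
\begin{equation}\label{dual}
\E\int_0^T\ell_t(k)\,dt=\E\Big[p(T)Y(T)+\int_0^Th(s)Y(s)\,ds\Big].
\end{equation}
\end{lemma}

\dproof
We claim that for each $s$, and almost every $(t,\omega)$ with $t<s$,
\begin{equation}\label{key}
\nabla_tp(s)=\pi(t)-\int_t^s\nabla_th(\tau)\,d\tau .
\end{equation}
For the first coordinate, integrate \eqref{bsde} from $t$ to $s$, condition on
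$\F_t$ and use (a). For the other two, apply $\nabla^1$ to
\[
p(s)=p(0)-\int_0^sh(\tau)\,d\tau+I\big(\mathbf 1_{[0,s]}(0,q,r)\big).
\]
Being bounded, $\nabla^1$ commutes with the $d\tau$-integral, and (b) and (c)
give the claim.

Take the right side of \eqref{key} as the version of $\nabla_tp(s)$ in
\eqref{H}. By Fubini's theorem this changes $H$ only on a null set of
$(t,\omega)$. Now $s\mapsto\nabla_tp(s)$ is absolutely continuous on $[t,T]$,
starts at $\pi(t)$, and has derivative $-\nabla_th(s)$. Integrate by parts in
the last term of \eqref{H}. The boundary term at $s=t$ cancels
$\langle c(t,t,x,v),\pi(t)\rangle$, and what remains is \eqref{reduced}.

Finally, \eqref{dual} is \eqref{adj} for $F=p(T)$, plus the integral over $s$
of \eqref{adj} for $F=h(s)$. All the integrals converge absolutely by the
Cauchy--Schwarz inequality.
\fproof

For fixed $(t,\omega)$, the derivatives $c_x,c_v$ are continuous in $(s,x,v)$
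and $\nabla_th(\cdot)$ is integrable. So \eqref{reduced} shows that $H$ is
$C^1$ in $(x,v)$ and may be differentiated inside $\ell_t$.

\section{The sufficient maximum principle}\label{secsuff}

Let $u\in\mathcal A$ have state $X$, and put $\tilde X=X-\hat X$ and
$\tilde u=u-\hat u$. Apply Lemma \ref{main} to the kernel
$c(s,t,X(t),u(t))-c(s,t,\hat X(t),\hat u(t))$, for which $Y=\tilde X$. This
gives the exact formula
\begin{equation}\label{incr}
j(u)-j(\hat u)=\E\Big[\int_0^T\Delta(t)\,dt+M(T)\Gamma\Big],
\end{equation}
with absolutely convergent integrals, where
\begin{align*}
\Delta(t)&=H(t,X(t),u(t))-H(t,\hat X(t),\hat u(t))-h(t)\tilde X(t),\\
\Gamma&=g(X(T))-g(\hat X(T))-g'(\hat X(T))\tilde X(T).
\end{align*}
In what follows, writing $\E[F|\G_t]$ in a hypothesis presupposes that
$\E[\,|F|\,|\G_t]<\infty$ a.s.

\begin{theorem}[Sufficient maximum principle]\label{suff}
Let $\hat u\in\mathcal A$, with a square integrable solution of \eqref{bsde}.
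Suppose that
\begin{enumerate}
\item $g$ is concave, a.s.;
\item $H(t,\cdot,\cdot)$ is concave on the convex set $\R\times\mathbb U$,
for almost every $(t,\omega)$;
\item for almost every $t$ and each $w\in\mathbb U$,
\[
\E[H(t,\hat X(t),w)|\G_t]\le\E[H(t,\hat X(t),\hat u(t))|\G_t]
\quad\text{a.s.}
\]
\end{enumerate}
Then $\hat u$ solves Problem \ref{prob}.
\end{theorem}

\dproof
Concavity gives $\Gamma\le0$ and $\Delta(t)\le\hat H_v(t)\tilde u(t)$. By
\eqref{incr} it is enough to check the first order condition
$\E[\hat H_v(t)\tilde u(t)|\G_t]\le0$ for almost every $t$.

We may work on the $\G_t$-measurable set $\{\tilde u(t)\ne0\}$. Let $w_n$ be
the first rational, in a fixed enumeration, of the form
$\hat u(t)+a_n\tilde u(t)$ with $\frac1{n+1}<a_n<\frac1n$. It is
$\G_t$-measurable and takes countably many values, so condition 3 applies to
it. Hence the quotients
\[
Q_n=a_n^{-1}\big(H(t,\hat X(t),w_n)-H(t,\hat X(t),\hat u(t))\big)
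\]
satisfy $\E[Q_n|\G_t]\le0$. By concavity they increase to
$\hat H_v(t)\tilde u(t)$, and conditional monotone convergence finishes the
proof.
\fproof

\section{The necessary maximum principle}

Concavity is now replaced by the three assumptions of \cite{D} on
perturbations of $\hat u$.
\begin{itemize}
\item $A_1$. The process $\alpha\mathbf 1_{[t,T]}$ is in $\mathcal A$ whenever
$t\in[0,T]$ and $\alpha$ is bounded and $\G_t$-measurable.
\item $A_2$. If $\beta_0\in\mathcal A$ and $|\beta_0|\le K$, then
$\delta(t)=\frac1{2K}\operatorname{dist}(\hat u(t),\partial\mathbb U)\wedge1$
is positive, and $\beta=\delta\beta_0$ satisfies
$\hat u+a\beta\in\mathcal A$ for $|a|<1$. We call such a $\beta$ a
\emph{direction}.
\item $A_3$. For each direction $\beta$, \eqref{state} and \eqref{j} can be
differentiated along $\hat u+a\beta$ at $a=0$ under the integral signs. That
is, there is a process $\chi\in L^2(dt\otimes P)$ such that
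$k=c_x\chi+c_v\beta$ is a square integrable kernel,
$\chi(s)=I(\mathbf 1_{[0,s]}k(s,\cdot))$, and
\begin{equation}\label{chain}
\frac d{da}j(\hat u+a\beta)\Big|_{a=0}
 =\E\Big[\int_0^TM(f_x\chi+f_v\beta)\,dt+p(T)\chi(T)\Big],
\end{equation}
with absolutely convergent integrals. Derivatives are evaluated at
$(\hat X(t),\hat u(t))$.
\end{itemize}
Read literally, $A_1$ forces $\mathbb U=\R$ and $\delta=1$. We keep $\delta$
because the proof only needs $\alpha\mathbf 1_{[t,T]}$ to be allowed as
$\beta_0$. Formula \eqref{chain} is not listed among the assumptions in
\cite{D}, where it is asserted at the start of the proof. Proposition
\ref{bounded} shows that when the derivatives are bounded, all of $A_3$ can be
dropped.

\begin{theorem}[Necessary maximum principle]\label{nec}
Let $\hat u\in\mathcal A$, with a square integrable solution of \eqref{bsde},
and assume $A_1$--$A_3$. The following are equivalent:
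\begin{enumerate}
\item $\frac d{da}j(\hat u+a\beta)|_{a=0}=0$ for every direction $\beta$;
\item $\E[\hat H_v(t)|\G_t]=0$ a.s., for almost every $t\in[0,T]$.
\end{enumerate}
\end{theorem}

\dproof
Differentiating \eqref{reduced} gives
$h\chi+\hat H_v\beta=M(f_x\chi+f_v\beta)+\ell_t(k)$. In particular
$\hat H_v\beta$ is integrable. Integrate, and use \eqref{dual} with $Y=\chi$.
The terms $h\chi$ cancel, and \eqref{chain} becomes
\begin{equation}\label{grad}
\frac d{da}j(\hat u+a\beta)\Big|_{a=0}=\E\int_0^T\hat H_v(t)\beta(t)\,dt .
\end{equation}
Since $\beta(t)$ is $\G_t$-measurable, 2 implies 1.

Conversely, assume 1. Take $K=1$ and put $\phi=\delta\hat H_v$, which is
integrable (take $\beta_0=1$). Let $\alpha$ be $\G_t$-measurable with
$|\alpha|\le1$. Use \eqref{grad} for $\beta_0=\alpha\mathbf 1_{[t,T]}$ and for
$\beta_0=\alpha\mathbf 1_{[t+\varepsilon,T]}$, and subtract:
\[
\E\Big[\alpha\,\frac1\varepsilon\int_t^{t+\varepsilon}\phi(s)\,ds\Big]=0 .
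\]
By Lebesgue's differentiation theorem for $L^1(P)$-valued functions, the
averages tend to $\phi(t)$ in $L^1(P)$ for almost every $t$. For such $t$ we
get $\E[\alpha\phi(t)]=0$ for all $\alpha$, so $\E[\phi(t)|\G_t]=0$. Dividing
by the positive $\G_t$-measurable variable $\delta(t)$ gives 2.
\fproof

\begin{proposition}\label{bounded}
If $c_x,c_v,f_x,f_v$ and $g'$ are bounded, Theorem \ref{nec} holds
without $A_3$.
\end{proposition}

\dproof
Only \eqref{grad} has to be proved. Take $u=\hat u+a\beta$ in \eqref{incr}.
Since $I$ is bounded,
\[
\E[\tilde X(s)^2]\le C\int_0^s\big(\E[\tilde X(t)^2]+a^2\big)dt<\infty ,
\]
so $\sup_s\E[\tilde X(s)^2]=O(a^2)$ by Gronwall's lemma. Taylor's formula gives
\[
\Delta=a\hat H_v\beta+\varepsilon_1\tilde X+\varepsilon_2\,a\beta,
\qquad \Gamma=\varepsilon_3\tilde X(T),
\]
where $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are the mean increments of
$H_x,H_v,g'$ along the segment from $(\hat X,\hat u)$ to $(X,u)$. By continuity
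they tend to $0$ in measure as $a\to0$. The variable $\varepsilon_3$ is
bounded, and by \eqref{reduced}
\[
|H_x|+|H_v|\le C\Big(M(t)+|\nabla_tp(T)|+\int_t^T|\nabla_th(s)|\,ds\Big)
\in L^2(dt\otimes P).
\]
Hence $\varepsilon_1$, $\varepsilon_2$ and $M(T)\varepsilon_3$ tend to $0$ in
$L^2$. By the Cauchy--Schwarz inequality they contribute $o(a)$ to
\eqref{incr}.
\fproof

\section{Application: coefficients independent of the state}

Suppose that $c$ and $f$ do not depend on $x$. Then $h=0$, and
\eqref{reduced} reads
\[
H(t,x,v)=M(t)f(t,v)
 +\big\langle c(T,t,v),\nabla_t\big(M(T)g'(\hat X(T))\big)\big\rangle .
\]
By (a) and \eqref{dict}, this is the reduced Hamiltonian $\mathbb H_0$ of
\cite[Section 6.1]{D}. The two maximum principles stated there are thus, with
our conventions, special cases of Theorems \ref{suff} and \ref{nec}.

\section{Examples: why the conventions are needed}\label{examples}

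In these examples $Z=B(T+1)-B(T)$, so that $M$ is a positive constant. We take
$\mathbb G=\mathbb F$ and $\xi=\sigma=\gamma=g=0$, and $\mathcal A$ consists of
all bounded predictable $\mathbb U$-valued processes. The coefficients are
bounded, and smooth in $(s,x,v)$.

\paragraph{The adjoint solution needs an integrability condition.}
Let $\mathbb U=[-1,1]$, $b=v$ and $f=-v^2$, so that $H=-Mv^2+vp(t)$. Let $p$ be
the process $1+\int_0^t(T-\tau)^{-1}dB(\tau)$, stopped when it reaches $0$.
This happens before $T$ a.s., so $p$ is a local martingale solving
\eqref{bsde}. The control $\hat u=\min(p/(2M),1)$ satisfies conditions 1--3 of
Theorem \ref{suff}. Yet $j(\hat u)<0=j(0)$.

\paragraph{Boundedness of $f$ does not replace \eqref{chain}.}
Let $\mathbb U=\R$, $b=0$, $\hat u=0$ and
$f=\mathbf 1_{\{t>T/2\}}\varphi(v/\eta)$. Here $\eta$ is
$\F_{T/2}$-measurable and uniform on $(0,1)$, and $\varphi\ge0$ is smooth,
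nonzero and supported in $[1,2]$. All of $A_1$--$A_3$ except \eqref{chain}
holds, with $\chi=0$, and $\hat H_v=0$. But for the constant control
$a\in(0,1)$,
\[
j(a)-j(0)=a\,\frac{MT}2\int_1^2\varphi(w)w^{-2}dw .
\]
So statement 2 of Theorem \ref{nec} holds and statement 1 fails.

\paragraph{Exceptional times cannot be excluded.}
Let $\mathbb U=\R$, $b=0$, $f=\cos v$ and $\hat u=\mathbf 1_{\{T/2\}}$. This
control is optimal, but $\hat H_v(T/2)=-M\sin1\neq0$. The proof of Theorem
\ref{nec} does give statement 2 at every $t<T$ at which $\delta\hat H_v$ is
right-continuous in $L^1(P)$.

\end{document}
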